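\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,dsfont,booktabs}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\feat}{\llbracket d\rrbracket}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\indic}[1]{\mathds{1}_{#1}}
\DeclareMathOperator{\len}{len}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
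\newtheorem{conjecture}{Conjecture}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{When Is a Feature Attribution a Path Method?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many feature attribution methods explain a prediction by integrating the gradient of the model along a path from a baseline to the input.
Their usual justification is that nothing else is linear, complete, and sensitive.
However, this has only been proved under an extra positivity axiom.
Lundstrom, Huang and Razaviyayn conjectured in 2022 that the three axioms alone characterize the averages of path methods of bounded length.
In this work, we disprove the conjecture and determine what should replace it.
We first give an explicit attribution for ReLU networks, continuous in the weights, which satisfies the axioms and is not an average of path methods, however long the paths.
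We then take rectangles as building blocks and represent attributions by measures.
This shows that, for differentiable models, bounded length is equivalent to a quantitative form of sensitivity.
Finally, we extend this characterization to ReLU networks, and describe the averages of unrestricted length on every class $C^r$ with $1\le r\le\infty$.
\end{abstract}

\section{Introduction}

The predictions of deep networks inform decisions which have to be justified, and feature attribution is one of the main tools that eXplainable AI (XAI) offers for this purpose.
An attribution can rarely be compared with a ground truth.
Methods are therefore often chosen on axiomatic grounds, and it matters to know exactly which methods the axioms allow.

The best-known argument of this kind supports Integrated Gradients~\citep{sty} and its variants along other paths~\citep{xu,kapishnikov}.
It states that path methods are the only ones to satisfy \texttt{Linearity}, \texttt{Completeness} and \texttt{Sensitivity}~\citep[Prop.~2]{sty}.
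Lundstrom, Huang and Razaviyayn~\citep{lhr} observed that this is false for monotone paths, since the cost-sharing theorem behind it assumes non-negative attributions.
They conjectured that it becomes true for ensembles of arbitrary paths of bounded length.
They also left open whether some method satisfying the axioms is not an ensemble of path methods at all.

We answer both questions with the approach of Taimeskhanov and Garreau~\citep{tg}, who build attributions from rectangles and use the Riesz--Markov theorem to write linear, continuous attributions as integrals.
Paths play no role in their work.
The link is that a loop around a rectangle moves the increment of the model over that rectangle from one feature to another, so that a measure can be turned into a random path.
We make \textbf{three contributions}:
\begin{itemize}
\item We disprove the conjecture with an explicit method which is not an ensemble of paths of any length (Th.~\ref{th:crease}).
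\item We identify the missing axiom, and characterize the ensembles of bounded length for differentiable models (Th.~\ref{th:bounded}) and for ReLU networks (Th.~\ref{th:relu}).
\item We characterize the ensembles of unrestricted length on each smoothness class (Th.~\ref{th:unbounded}).
\end{itemize}
Table~\ref{tab:summary} summarizes the results, and Appendix~\ref{app:proofs} contains their proofs.

\subsection{Related work}

\textbf{Path representations in cost sharing.}
For non-decreasing costs and non-negative shares, the additive methods which ignore dummies are the averages of monotone path methods~\citep{wang,haimanko,friedman}.
Friedman and Moulin~\citep{fm} represent such methods by positive measures acting on partial derivatives.
Our Th.~\ref{th:bounded} is a signed counterpart of these results.

\textbf{Axioms for path methods in XAI.}
The closest work is \citep{lhr}.
It recovers monotone ensembles for $C^1$ models by adding an axiom called non-decreasing positivity, and covers networks with kinks under the further hypothesis that the paths avoid the kinks.
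Later results single out Integrated Gradients by additional axioms~\citep{lr}, or characterize the integral along a path fixed in advance~\citep{zhang}.
Integral representations of continuous attributions appear in~\citep{tg,fanale}.
To our knowledge, the conjecture has remained open.

\textbf{Analytic tools.}
The decomposition of divergence-free measures into curves is due to Smirnov~\citep{smirnov}.
We use it through the superposition principle~\citep{ags}, and close the curves into loops in the spirit of~\citep{ghs}.
Our freezing operators are those of the anchored decomposition~\citep{ksww}.
The proof of Th.~\ref{th:unbounded} borrows randomized telescoping sums from unbiased simulation~\citep{rg}, and a cut-off argument in the style of Bourgain's work on spaces of smooth functions~\citep{bourgain}.

\section{The axioms do not force paths}\label{sec:counter}

In this section, we state the conjecture and give our main counterexample.

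\subsection{Axioms and path methods}

Let $\X=[0,1]^d$ with $d\ge2$, let $\feat=\{1,\dots,d\}$, and let $\F$ be a vector space of Lipschitz models $f:\X\to\R$.
We fix an input $\x\in\X$ and a baseline $\x'\in\X$, so that an attribution is a map $\phi:\F\to\R^d$.
All constants and distributions may depend on $\x$ and $\x'$.
Since $\phi$ acts on functions, implementation invariance is automatic.
We write $\e_1,\dots,\e_d$ for the canonical basis and $\norm{\partial_jf}_\infty$ for the Lipschitz constant of $f$ in its $j$-th variable.

\begin{definition}[Axiomatic attribution~\citep{sty}]
We call $\phi$ \emph{axiomatic} if it satisfies:
\begin{itemize}
\item \texttt{Linearity}: $\phi$ is a linear map;
\item \texttt{Completeness}: $\sum_j\phi(f)_j=f(\x)-f(\x')$ for all $f\in\F$;
\item \texttt{Sensitivity}: $\phi(f)_j=0$ whenever $f$ does not depend on feature $j$.
\end{itemize}
\end{definition}

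For a Lipschitz curve $\gamma:[0,1]\to\X$, set
\[
\len(\gamma)=\sum_{j\in\feat}\int_0^1\abs{\dot\gamma_j(t)}\dd t\,,\qquad
A^\gamma(f)_j=\int_0^1\partial_jf(\gamma(t))\,\dot\gamma_j(t)\dd t\,.
\]
The second integral is defined when $\partial_jf(\gamma(t))$ exists for almost every $t$ with $\dot\gamma_j(t)\neq0$.
A \emph{path} is a curve from $\x'$ to $\x$, and a \emph{loop} is a curve from $\x'$ to itself.
A \emph{staircase} is a curve made of finitely many axis-parallel steps.
For a staircase, $A^\gamma(f)$ is always defined, and each step credits the change of $f$ to the feature which moves.

\begin{definition}[Ensemble of path methods~\citep{lhr}]
We call $\phi$ an \emph{ensemble} if there is a random path $\Gamma$ such that, for every $f\in\F$, the vector $A^\Gamma(f)$ is almost surely defined, is integrable, and has mean $\phi(f)$.
The ensemble is \emph{bounded} if $\len(\Gamma)$ is almost surely at most some constant.
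\end{definition}

\begin{conjecture}[{\citep[Conjecture~1]{lhr}}]\label{conj}
An attribution method for deep learning models is axiomatic if and only if it is a bounded ensemble.
\end{conjecture}

The paths of~\citep{lhr} are piecewise smooth, which we read as piecewise $C^1$.
Allowing Lipschitz paths makes our negative results stronger.
Each positive result states the regularity of the paths it produces.

\subsection{An axiomatic attribution which is not an ensemble}

Let $\mathcal N$ be the space of \emph{networks}, that is, scalar compositions of finitely many ReLU layers and real-analytic maps between Euclidean spaces.
When these maps are affine, we speak of \emph{ReLU networks}.
Our counterexample looks at the straight creases of two-dimensional slices of the model.
For $g:[0,1]^2\to\R$ and a line $H$ with unit normal $\n$, set
\[
\kappa_H(g)=\int_{H\cap(0,1)^2}\big(g'(\z;\n)+g'(\z;-\n)\big)\dd\z\,,\qquad
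\omega(g)=\sum_{H}\n_1\n_2(\n_1^2-\n_2^2)\,\kappa_H(g)\,,
\]
where $g'(\z;\n)$ is the one-sided directional derivative and $\mathrm d\z$ is length.
Thus $\kappa_H(g)$ is the total change of slope across $H$, and $\omega$ weights it by the orientation of $H$.

\begin{definition}[Crease attribution]
For $j\ne k$, let $g_{jk}(s,t)=f\big(\x'+s(\x_j-\x'_j)\e_j+t(\x_k-\x'_k)\e_k\big)$. Define
\[
\phi^{\mathrm{cr}}(f)_j=\mathrm{Sh}(f)_j+\sum_{k\neq j}\omega(g_{jk})\,.
\]
Here $\mathrm{Sh}$ is the baseline Shapley value, \emph{i.e.}, the average of $A^\gamma$ over the $d!$ staircases which move the features from $\x'$ to $\x$ one at a time.
\end{definition}

\begin{theorem}[The conjecture is false]\label{th:crease}
The crease attribution is well defined on $\mathcal N+C^1(\X)$, and the following holds.
\begin{enumerate}
\item[(i)] It is axiomatic. It is also equivariant under permutations of the features, invariant under affine rescalings of each feature, and gives $0$ to feature $j$ whenever $\x_j=\x'_j$.
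\item[(ii)] On ReLU networks of any fixed architecture, it is jointly continuous in the weights, $\x$ and $\x'$.
\item[(iii)] If $\x$ and $\x'$ differ in at least two coordinates, its restriction to ReLU networks is not an ensemble, bounded or not. This remains true whatever values are assigned to partial derivatives where they do not exist.
\end{enumerate}
\end{theorem}

By (i), the remaining axioms of~\citep{sty}, namely symmetry preservation and Sensitivity(a), do not rescue the conjecture. Neither does affine scale invariance.

The intuition for (iii) comes from indicator functions of rectangles.
Integrating them along a segment of slope $m>0$ gives a small ReLU network:
\begin{equation}\label{eq:test}
F_{u,v,c,m}(\z)=\int_u^v\indic{\z_1\ge s,\ \z_2\ge c+ms}\dd s
=\max\Big(0,\ \min\Big(\z_1,\frac{\z_2-c}{m},v\Big)-u\Big)\,.
\end{equation}
Now sweep a disc by parallel chords and integrate the corresponding networks.
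Each point of the disc contributes its indicator once, so the result does not depend on the slope of the chords.
\textbf{No path can tell two such sweeps apart, but the crease attribution can.}
For long paths, one cannot exchange the sweep and the expectation in general.
A Baire category argument provides a disc on which one can.

\section{Building paths from rectangles}\label{sec:build}

We now ask which axiomatic methods \emph{are} ensembles.
Let $P_jf$ be the model obtained from $f$ by freezing feature $j$ at $\x'_j$, and set $\Delta_jf=f-P_jf$.
These operators commute.
We call $\F$ \emph{closed under freezing} if $P_j\F\subset\F$ for all $j$.
Let $s_\y$ be the staircase from $\x'$ to $\y$ which moves features $1,\dots,d$ in this order, and let $\sigma=A^{s_\x}$.

\subsection{Warm-up: two features}

Take $d=2$, and let $\phi$ be axiomatic on a space closed under freezing.
Assume that $\phi$ is continuous for the sup norm, a property called \texttt{FSC} in~\citep{tg}.

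\textbf{First step (Attribution of a rectangular loop).}
The increment of $f$ over the rectangle with opposite corners $\x'$ and $\y$ is
\[
\Delta_1\Delta_2f(\y)=f(\y)-f(\x'_1,\y_2)-f(\y_1,\x'_2)+f(\x')\,.
\]
The loop $\x'\to(\x'_1,\y_2)\to\y\to(\y_1,\x'_2)\to\x'$ gives this amount to feature $1$ and its opposite to feature $2$.

\textbf{Second step (Reduction to increments).}
The model $f-\Delta_1\Delta_2f$ is a sum of univariate functions, whose attributions are fixed by the axioms. This gives
\[
\phi(f)=\sigma(f)+\phi(\Delta_1\Delta_2f)_1\,(\e_1-\e_2)\,.
\]

\textbf{Third step (Integral representation).}
By the Hahn--Banach and Riesz--Markov theorems, there is a finite signed measure $\mu$ with $\phi(\Delta_1\Delta_2f)_1=\int\Delta_1\Delta_2f\dd\mu$.

\textbf{Last step (The random path).}
Fix an integer $N$ larger than the total variation $\norm\mu$.
With probability $\norm\mu/N$, draw $\y$ from $\abs\mu/\norm\mu$ and run its loop $N$ times, forwards or backwards according to the sign of $\mu$ at $\y$.
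Then, in all cases, follow $s_\x$.
The mean attribution of this path is $\phi(f)$.

\subsection{General case: any number of features}

For $j<k$, set $D_{jk}=\Delta_j\Delta_kP_{k+1}\cdots P_d$.
Then $D_{jk}f(\y)$ is the increment of $f$ over a rectangle parallel to $\e_j$ and $\e_k$.

\begin{lemma}[Rectangle decomposition]\label{lem:rect}
Let $\F$ be closed under freezing. For any linear forms $\ell_1,\dots,\ell_d$ on $\F$, the map
\begin{equation}\label{eq:rect}
f\longmapsto\sigma(f)+\sum_{j<k}\ell_j(D_{jk}f)\,(\e_j-\e_k)
\end{equation}
is axiomatic. Every axiomatic $\phi$ has this form, with $\ell_j=\phi(\cdot)_j$.
\end{lemma}

\begin{remark}
By extending the forms $\ell_j$ linearly, one extends $\phi^{\mathrm{cr}}$ to an axiomatic method on all Lipschitz functions.
Hence enlarging the model class does not rescue Conjecture~\ref{conj}.
\end{remark}

\begin{theorem}[\texttt{FSC} and staircases]\label{th:fsc}
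Let $\F$ be closed under freezing and $\phi$ be axiomatic.
Then $\phi$ is \texttt{FSC} if and only if it is an ensemble of staircases with a bounded number of steps.
\end{theorem}

\subsection{The missing axiom}

\texttt{FSC} excludes Integrated Gradients.
To reach all bounded ensembles, we let the measures act on the partial derivatives of the model.

\begin{definition}[Quantitative Sensitivity]
We say that $\phi$ satisfies \texttt{QS} if, for each $j\in\feat$, there is $C_j<\infty$ such that
\[
\forall f\in\F,\qquad\abs{\phi(f)_j}\le C_j\norm{\partial_jf}_\infty\,.
\]
From now on, $C_j$ is the smallest such constant.
\end{definition}

In other words, a feature with a small effect everywhere gets a small attribution.
This is weaker than the non-decreasing positivity of~\citep{lhr}.
Indeed, applying that axiom to $\pm f(\y)+\sum_k\norm{\partial_kf}_\infty\operatorname{sign}(\x_k-\x'_k)\,\y_k$ gives $C_j\le\abs{\x_j-\x'_j}$.

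\begin{proposition}[From measures to paths]\label{prop:flow}
Let $T_1,\dots,T_d$ be finite signed Borel measures on $\X$ such that
\begin{equation}\label{eq:div}
\forall g\in C^1(\X),\qquad\sum_{j\in\feat}\int\partial_jg\dd T_j=g(\x)-g(\x')\,.
\end{equation}
Then there is a random path $\Gamma$, of length at most $\sum_j\norm{T_j}+4d$, such that
$\E\int_0^1g(\Gamma)\dot\Gamma_j\dd t=\int g\dd T_j$ for all $j$ and all bounded Borel $g$.
With a larger finite bound on the length, $\Gamma$ can be taken piecewise $C^1$.
\end{proposition}

\begin{theorem}[Bounded ensembles for differentiable models]\label{th:bounded}
Let $\F$ be a dense subspace of $C^1(\X)$ and $\phi$ be axiomatic. The following are equivalent:
\begin{enumerate}
\item[(i)] $\phi$ satisfies \texttt{QS};
\item[(ii)] $\phi$ is an ensemble of finite mean length;
\item[(iii)] $\phi$ is a bounded ensemble of piecewise $C^1$ paths.
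\end{enumerate}
In this case, every ensemble representing $\phi$ has mean length at least $\sum_jC_j$, and one of them uses only Lipschitz paths of length at most $\sum_jC_j+4d$.
\end{theorem}

The density assumption holds for polynomials, and for networks with any smooth non-polynomial activation~\citep[Th.~4.1]{pinkus}.
For these models, \textbf{the conjecture becomes true once \texttt{Sensitivity} is replaced by its quantitative form.}

\section{Applications to other models and ensembles}\label{sec:applications}

We now allow kinks in the model, and then remove the bound on the length.

\subsection{Bounded ensembles for ReLU networks}

A path method is undefined when the path runs along a kink which is not parallel to the moving features.
A mild continuity property rules this out.

\begin{definition}[Shift continuity]
An attribution $\phi$ on ReLU networks is \texttt{shift-continuous} if $\phi(f(\cdot+\h))\to\phi(f)$ as $\h\to0$, for every ReLU network $f$ on $\R^d$.
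\end{definition}

This only asks for continuity under particular changes of the first-layer biases.

\begin{theorem}[Bounded ensembles for ReLU networks]\label{th:relu}
Let $\phi$ be axiomatic on the space of all ReLU networks. The following are equivalent:
\begin{enumerate}
\item[(i)] $\phi$ satisfies \texttt{QS} and is \texttt{shift-continuous};
\item[(ii)] $\phi$ is an ensemble of finite mean length;
\item[(iii)] $\phi$ is an ensemble of Lipschitz paths of length at most $\sum_jC_j+4d<\infty$.
\end{enumerate}
\end{theorem}

That the paths avoid the kinks is a hypothesis in~\citep[Th.~3]{lhr}. Here it follows from properties of $\phi$.

\subsection{Ensembles of unrestricted length}

Let $Jf(\y)$ be the vector of all partial derivatives of $f$ of order at most $r$, and set $\norm f_{C^r}=\max_{\y\in\X}\norm{Jf(\y)}_2$.

\begin{theorem}[All ensembles for smooth models]\label{th:unbounded}
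Let $\phi$ be axiomatic on $\F$.
\begin{enumerate}
\item[(i)] If $\F=C^r(\X)$ with $1\le r<\infty$, then $\phi$ is an ensemble if and only if
\begin{equation}\label{eq:eps}
\forall\varepsilon>0,\ \exists K,\ \forall f\in\F,\ \forall j\in\feat,\qquad
\abs{\phi(f)_j}\le\varepsilon\norm f_{C^r}+K\norm{\partial_jf}_\infty\,.
\end{equation}
\item[(ii)] If $\F=C^\infty(\X)$, then $\phi$ is an ensemble if and only if it is continuous for some norm $\norm\cdot_{C^r}$.
\item[(iii)] If $\F$ is the space of polynomials, then $\phi$ is always an ensemble.
\end{enumerate}
The paths can be taken piecewise $C^1$ if $\F=C^1(\X)$, and can be taken to be staircases in the other cases.
\end{theorem}

Informally, on very smooth models, \textbf{being an ensemble says almost nothing about a method unless the length is controlled.}
Rare and long paths can reproduce derivatives of any order.

\begin{table}[t]
\centering
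\caption{\label{tab:summary}When an axiomatic attribution is an ensemble. Every entry except the bottom right one is a necessary and sufficient condition.}
\begin{tabular}{lll}
\toprule
\textbf{Models}&\textbf{Bounded ensemble}&\textbf{Ensemble of any length}\\
\midrule
Polynomials&\texttt{QS}&always\\
$C^\infty(\X)$&\texttt{QS}&continuity for some $\norm\cdot_{C^r}$\\
$C^r(\X)$, $1\le r<\infty$&\texttt{QS}&Condition~\eqref{eq:eps}\\
ReLU networks&\texttt{QS} and shift continuity&can fail despite continuity in the weights\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A gradient-based counterexample}

Our characterizations also refute Conjecture~\ref{conj} for smooth networks, with a method which needs only two gradient evaluations on top of $\sigma$.

\begin{corollary}[Dependence on the model class]\label{cor:grad}
Assume $\x_1\neq\x'_1$, and define on $C^1(\X)$
\[
\phi^{\mathrm{gr}}(f)=\sigma(f)+\partial_2(\Delta_1f)(\x)\,(\e_1-\e_2)\,.
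\]
This method is axiomatic. It is an ensemble on $C^2(\X)$, but not on $C^1(\X)$.
It is not an ensemble of finite mean length on any dense subspace of $C^1(\X)$.
\end{corollary}

\section{Conclusion}

We showed that \texttt{Linearity}, \texttt{Completeness} and \texttt{Sensitivity} do not force an attribution to be an ensemble of path methods, which settles the conjecture of~\citep{lhr} in the negative.
Building paths from rectangles and measures, we found that bounded ensembles are characterized by Quantitative Sensitivity, together with shift continuity for ReLU networks.
We also described all ensembles on each smoothness class.

Two questions are left for future work.
For ReLU networks, we have no characterization of the ensembles of infinite mean length.
It would also be useful to know the exact smallest bound on the length in Th.~\ref{th:bounded}, which we determine only up to $4d$.

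\appendix
\section*{Appendix}

\section{Appendix for Section~\ref{sec:build}}

\paragraph{Notation.}
The \emph{current} of a curve $\gamma$ is the vector of measures $[\gamma]$ defined by $\int g\dd[\gamma]_j=\int_0^1g(\gamma)\dot\gamma_j\dd t$.
For a vector of measures $Z$, we set $\norm Z=\sum_j\norm{Z_j}$, and we call $Z$ \emph{divergence-free} if $\sum_j\int\partial_jg\dd Z_j=0$ for all $g\in C^1(\X)$.
Both $[\gamma]$ and $A^\gamma$ are additive under concatenation and change sign under reversal.
Random curves are Borel for the uniform topology.
We often use that a Lipschitz function on $[0,1]$ has zero derivative almost everywhere on each of its level sets.

We rely on the following two published results.

\begin{theorem}[{Superposition principle, stationary case~\citep[Th.~8.2.1]{ags}}]\label{th:super}
Let $\rho$ be a probability measure on $\R^d$ and $V$ a bounded Borel vector field with $\operatorname{div}(V\rho)=0$.
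There is a random Lipschitz curve $\xi:[0,1]\to\R^d$ such that $\xi(t)$ has law $\rho$ for every $t$ and, almost surely, $\dot\xi=V(\xi)$ almost everywhere.
\end{theorem}

\begin{theorem}[{$C^1$ approximation~\citep[Section~6.6]{eg}}]\label{th:lusin}
There is an absolute constant $c$ such that, for every $L$-Lipschitz $u:\R\to\R$ and $\varepsilon>0$, some $cL$-Lipschitz function of class $C^1$ agrees with $u$ outside a set of measure at most $\varepsilon$.
\end{theorem}

\section{Appendix for Section~\ref{sec:applications}}

\begin{lemma}[Summable limits of ensembles]\label{lem:series}
Let $\phi^{(1)},\phi^{(2)},\dots$ be bounded ensembles such that $\sum_n\norm{\phi^{(n)}(f)-\phi(f)}_2<\infty$ for every $f\in\F$.
Then $\phi$ is an ensemble. Its paths are finite concatenations of paths of the $\phi^{(n)}$ and of their reversals.
\end{lemma}

\begin{proof}
Let $\Gamma_n$ represent $\phi^{(n)}$, and let $\Lambda_n$ be $\Gamma_{n+1}$ followed by the reversal of $\Gamma_n$.
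This loop has length at most some $L_n$, and its mean attribution is $\delta_n=\phi^{(n+1)}-\phi^{(n)}$.
Pick integers $M_n\ge4^n(1+L_n)^2$ and disjoint events of probabilities $1/M_n$, independent of the paths.
On the $n$-th event, run $M_n$ independent copies of $\Lambda_n$.
In all cases, finish with $\Gamma_1$.

The contribution of these loops to the first absolute moment of coordinate $j$ is the first absolute moment of an average of $M_n$ independent copies of $A^{\Lambda_n}(f)_j$.
By the variance bound, it is at most
\[
\abs{\delta_n(f)_j}+L_n\norm{\partial_jf}_\infty M_n^{-1/2}\le\abs{\delta_n(f)_j}+2^{-n}\norm{\partial_jf}_\infty\,.
\]
This is summable. The attribution is therefore integrable, with mean $\phi^{(1)}(f)+\sum_n\delta_n(f)=\phi(f)$.
\end{proof}

\begin{lemma}[Ehrling's inequality with point values]\label{lem:ehrling}
For $r\ge1$ and $\delta>0$, there are a finite set $G\subset\X$ and $K<\infty$ such that
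$\norm f_{C^{r-1}}\le\delta\norm f_{C^r}+K\sum_{\y\in G}\abs{f(\y)}$ for all $f\in C^r(\X)$.
\end{lemma}

\begin{proof}
Otherwise, take finite sets $G_n$ increasing to a dense set, and $f_n$ with $\norm{f_n}_{C^{r-1}}=1$, $\norm{f_n}_{C^r}\le1/\delta$ and $\sum_{G_n}\abs{f_n}\le1/n$.
By the Arzel\`a--Ascoli theorem, a subsequence converges in $C^{r-1}$.
The limit has norm $1$ and vanishes on a dense set, which is impossible.
\end{proof}

We also use a standard form of the Hahn--Banach theorem, which we call \emph{splitting}: a linear form bounded by a sum of two seminorms is a sum of two linear forms, each bounded by one of them.

\section{Proofs of main results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{th:crease}}

Write $\psi(\n)=\n_1\n_2(\n_1^2-\n_2^2)$.
This function is even, vanishes on the axes, and changes sign when the two coordinates are swapped.

\textbf{The method is well defined.}
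Each $\kappa_H$ is linear and vanishes on $C^1$ functions.
Let $g$ be a network on $\R^2$.
By composition, it is locally Lipschitz and has one-sided directional derivatives.
Replacing each ReLU by the identity or by $0$ yields finitely many distinct analytic functions $h_a$, and $g$ equals one of them at each point.
By continuity, $g$ is analytic outside the zero set of $h=\prod_{a<b}(h_a-h_b)\not\equiv0$.
Hence $\kappa_H(g)=0$ unless $H$ meets the square and $h$ vanishes identically on $H$.

Suppose that there are infinitely many such lines.
Then distinct ones $H_i$ converge to a line $H$.
Take any line which crosses $H$ and avoids the countably many points $H_i\cap H_{i'}$.
It carries a convergent sequence of distinct zeros of $h$, so $h$ vanishes on it.
These lines cover a dense set, which contradicts $h\not\equiv0$.
Thus the sum defining $\omega(g)$ is finite.

\textbf{Proof of (i).}
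The Shapley value has all the listed properties, and $\omega$ is linear.
Since $g_{kj}(s,t)=g_{jk}(t,s)$, we have $\omega(g_{kj})=-\omega(g_{jk})$, which gives \texttt{Completeness}.
If $f$ ignores feature $j$, or if $\x_j=\x_j'$, then $g_{jk}$ is a Lipschitz function of $t$ alone.
It is differentiable almost everywhere on every non-horizontal line, and horizontal lines have weight $0$, so $\omega(g_{jk})=0$.
Finally, the formula treats all features alike, and the slices $g_{jk}$ are unchanged by affine rescalings of the features.

\textbf{Proof of (ii).}
The Shapley term is continuous.
Each slice is a ReLU network on $\R^2$ whose weights depend continuously on $\x$, $\x'$ and the weights of $f$.
It is thus enough to prove that $\omega$ is continuous in the weights.

A network $g$ with $N$ neurons is affine on each of at most $2^N$ convex polygons tiling the square.
Its distributional Laplacian on $(0,1)^2$ is therefore $\sum_{i=1}^{4^N}a_i\lambda_{S_i}$.
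Here $\lambda_{S_i}$ is length on a possibly degenerate segment $S_i\subset[0,1]^2$, and $\abs{a_i}$ is at most twice the Lipschitz constant of $g$.
The mass which this Laplacian gives to $H\cap(0,1)^2$ is $\kappa_H(g)$.
So, for \emph{any} finite representation of the Laplacian in this form,
\begin{equation}\label{eq:segments}
\omega(g)=\sum_ia_i\,\abs{S_i}\,\psi(\n_{S_i})\,,
\end{equation}
where $\abs{S}$ is the Euclidean length and $\n_S$ the normal of $S$.
Segments contained in the boundary of the square do no harm, since $\psi$ vanishes for them.

Let the weights of $g_n$ converge to those of $g$.
Every subsequence has a further subsequence along which all coefficients and endpoints converge.
Since $g_n\to g$ uniformly, the limits represent the Laplacian of $g$.
The quantity $\abs S\psi(\n_S)$ is continuous in the endpoints of $S$, also at degenerate segments.
By \eqref{eq:segments}, $\omega(g_n)\to\omega(g)$.

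\textbf{Proof of (iii).}
Say that $\x$ and $\x'$ differ in coordinates $1$ and $2$, and use the variables $\z_i=(\y_i-\x'_i)/(\x_i-\x'_i)$ for $i=1,2$.
Consider the models $F_\pi$ of \eqref{eq:test}, where $\pi=(u,v,c,m)$ ranges over the open set
\[
O=\{0<u<v<1,\ m>0,\ 0<c+mu,\ c+mv<1\}\,.
\]

\emph{Step 1: the attribution of $F_\pi$.}
The function $F_\pi$ vanishes when $\z_1=0$ or $\z_2=0$, and equals $v-u$ at $(1,1)$.
So $\mathrm{Sh}(F_\pi)_1=(v-u)/2$, and $g_{1k}=0$ for $k\ge3$.
The only crease of $g_{12}=F_\pi$ which is not axis-parallel is $\{(s,c+ms):u<s<v\}$.
It has length $(v-u)\sqrt{1+m^2}$ and normal $(m,-1)/\sqrt{1+m^2}$, and the change of slope across it is $-\sqrt{1+m^2}/m$. Therefore
\begin{equation}\label{eq:value}
\phi^{\mathrm{cr}}(F_\pi)_1=(v-u)\,q(m)\,,\qquad q(m)=\frac12+\frac{m^2-1}{m^2+1}\,,
\end{equation}
and $q$ is strictly increasing on $(0,\infty)$.

\emph{Step 2: the attribution along a path.}
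Suppose that a random path represents $\phi^{\mathrm{cr}}$, and let $\zeta$ be its image in the $\z$-plane. Define
\[
I(\pi)=\int_0^1\indic{u<\zeta_1<v,\ \zeta_2>c+m\zeta_1}\,\dot\zeta_1\dd t\,,
\]
which is jointly measurable in the path and $\pi$.
The finite measure
\[
B\longmapsto\E\Big[(1+\len\zeta)^{-1}\int_0^1\indic{\zeta\in B}\,\abs{\dot\zeta_1}\dd t\Big]
\]
vanishes on vertical lines, hence on points. It therefore charges only countably many lines.
Let $O'$ be the set of $\pi\in O$ whose line $\{\z_2=c+m\z_1\}$ is not one of them.
This is a $G_\delta$ subset of $\R^4$, and so a Baire space.

Fix $\pi\in O'$.
Almost surely, for almost every $t$ with $\dot\zeta_1(t)\ne0$, the point $\zeta(t)$ lies neither on this line nor on the lines $\z_1=u$ and $\z_1=v$.
At such a point, the indicator in $I(\pi)$ equals $\partial_1F_\pi$ and is locally constant in the parameter.
This has two consequences.
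First, $I(\pi)$ is the attribution of the path to feature $1$, so it is integrable and its mean is \eqref{eq:value}.
Second, by dominated convergence, $I$ is almost surely continuous at $\pi$.
By Fatou's lemma, $p(\pi)=\E\abs{I(\pi)}$ is finite and lower semicontinuous on $O'$.

\emph{Step 3: a region where $p$ is bounded.}
By Baire's theorem, there are $M<\infty$ and a non-empty open box $U\times V\times W\subset O$, with $W\subset\R^2$, on whose intersection with $O'$ we have $p\le M$.
Fix $(u_0,v_0,c_0,m_0)$ in the box.
For $u<u'$ in $U$,
\[
I(u,u',c,m)=I(u,v_0,c,m)-I(u',v_0,c,m)\,.
\]
Hence $p(u,u',c,m)\le2M$ for all such $u,u'$ and all $(c,m)\in W$ outside a fixed countable set.
Choose two slopes $m_1\ne m_2$ close to $m_0$, and a small open disc $B\subset(0,1)^2$ centered at $(u_0,c_0+m_0u_0)$.
We can arrange that every chord of $B$ of slope $m_i$ has parameters $\pi_i(c)=(u_i(c),v_i(c),c,m_i)$ with $u_i(c),v_i(c)\in U$ and $(c,m_i)\in W$.

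\emph{Step 4: sweeping the disc.}
In the following integrals, $c$ ranges over the chords. For every $\z\in\R^2$, the substitution $\tau=c+m_i\z_1$ gives
\[
\int\indic{u_i(c)<\z_1<v_i(c),\ \z_2>c+m_i\z_1}\dd c=\int_\R\indic{(\z_1,\tau)\in B,\ \tau<\z_2}\dd\tau\,.
\]
The right-hand side does not depend on $i$.
Thus $\int I(\pi_1(c))\dd c=\int I(\pi_2(c))\dd c$ for every path.
By Step 3, Fubini's theorem allows us to take expectations under these integrals.
Since $\int(v_i(c)-u_i(c))\dd c$ is the area of $B$, Equation~\eqref{eq:value} yields $q(m_1)=q(m_2)$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:rect}}

The method $\sigma$ is axiomatic, and the coordinates of $\e_j-\e_k$ sum to $0$.
If $f$ ignores feature $i$, then $\Delta_if=0$, so $D_{jk}f=0$ whenever $i\in\{j,k\}$.
Hence \eqref{eq:rect} is axiomatic.

Conversely, let $\phi$ be axiomatic and set $f_k=\Delta_kP_{k+1}\cdots P_df$.
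Then $f=f(\x')+\sum_kf_k$, and the constant has attribution $0$.
The model $f_k$ ignores the features after $k$, vanishes at $\x'$, and equals $\sigma(f)_k$ at $\x$.
By \texttt{Sensitivity} and \texttt{Completeness},
\[
\phi(f_k)=\sigma(f)_k\,\e_k+\sum_{j<k}\phi(f_k)_j\,(\e_j-\e_k)\,.
\]
Since $\phi(P_jf_k)_j=0$, we have $\phi(f_k)_j=\phi(D_{jk}f)_j$. It remains to sum over $k$. \qed

\subsection{Proof of Theorem~\ref{th:fsc}}

A staircase with at most $n$ steps satisfies $\abs{A^\gamma(f)_j}\le2n\norm f_\infty$, which gives one direction.
Now let $\phi$ be \texttt{FSC}.
By the Hahn--Banach and Riesz--Markov theorems, $\phi(f)_j=\int f\dd\mu_j$ for finite signed measures $\mu_j$.

Given $j<k$ and $\y\in\X$, let $\z=(\y_1,\dots,\y_k,\x'_{k+1},\dots,\x'_d)$.
We use superscripts for coordinates of $\z$ which are reset to the baseline.
Consider the loop which follows $s_{\z^{jk}}$, then $\z^{jk}\to\z^j\to\z\to\z^k\to\z^{jk}$, and then $s_{\z^{jk}}$ backwards.
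It has at most $2d+4$ steps, and its attribution is $D_{jk}f(\y)(\e_j-\e_k)$.

Fix an integer $N>\max_j\norm{\mu_j}$.
For each pair $j<k$, with probability $\norm{\mu_j}/N$, draw $\y$ from $\abs{\mu_j}/\norm{\mu_j}$ and run this loop $N$ times, in the direction given by the sign of $\mathrm d\mu_j/\mathrm d\abs{\mu_j}$ at $\y$.
Finish with $s_\x$.
The number of steps is bounded, and the mean attribution is $\phi(f)$ by Lemma~\ref{lem:rect}. \qed

\subsection{Proof of Proposition~\ref{prop:flow}}

By \eqref{eq:div}, $Z=T-[s_\x]$ is divergence-free, and $M=\norm Z\le\norm T+d$.
It is enough to find a random loop with mean current $Z$, and to append $s_\x$. We may assume $M>0$.

\textbf{Lipschitz paths.}
Write $Z=V\rho$ with $\rho=\sum_j\abs{Z_j}/M$ and $\norm{V(\y)}_1=M$ for all $\y$.
Let $\xi$ be given by Th.~\ref{th:super}.
It has length $M$. It lies in $\X$ at all rational times, and hence at all times.
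For bounded Borel $g$,
\begin{equation}\label{eq:occupation}
\E\int_0^1g(\xi)\,\dot\xi_j\dd t=\int g\dd Z_j\,,\qquad
\E\int_0^1g(\xi)\,\abs{\dot\xi_j}\dd t=\int g\dd\abs{Z_j}\,.
\end{equation}
Follow $s_{\xi(0)}$, then $\xi$, and then $s_{\xi(1)}$ backwards.
Since $\xi(0)$ and $\xi(1)$ have the same law, the two staircases cancel in expectation.
This loop has mean current $Z$ and length at most $M+2d$.
Appending $s_\x$ gives length at most $\norm T+4d$.

\textbf{Piecewise $C^1$ paths.}
Let $\delta>0$. We claim that, for each Lipschitz curve $\xi$ in $\X$, some $C^1$ curve $\eta$ in $\X$ satisfies
\begin{equation}\label{eq:lusin}
\int_{\{\eta\ne\xi\}}\big(\norm{\dot\xi}_1+\norm{\dot\eta}_1\big)\dd t+\norm{\eta(0)-\xi(0)}_1+\norm{\eta(1)-\xi(1)}_1\le\delta\,.
\end{equation}
Apply Th.~\ref{th:lusin} to each coordinate.
Compose the result with a $2$-Lipschitz $C^1$ map $\R\to[0,1]$ which fixes $0$, $1$ and every point of $[\alpha,1-\alpha]$.
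As $\varepsilon,\alpha\to0$, the measure of $\{\eta\ne\xi\}$ tends to $0$ while the Lipschitz constants stay bounded. This proves the claim.

Condition~\eqref{eq:lusin} is Borel in $(\xi,\eta)$.
A Borel relation between Polish spaces has a universally measurable selector on its domain (Jankov--von Neumann, \citep[Th.~18.1]{kechris}), so $\eta$ can be chosen measurably.
In the loop above, replace $\xi$ by $\eta$, joined to the endpoints of $\xi$ by two segments.
Since $\dot\eta=\dot\xi$ almost everywhere on $\{\eta=\xi\}$, the current changes by at most $\delta$ in norm and the length grows by at most $\delta$.

We remove the error by iteration, starting from $Z^{(1)}=Z$.
Suppose that $Z^{(n)}$ is divergence-free with $\norm{Z^{(n)}}\le4^{1-n}M$.
Apply the construction to $2^nZ^{(n)}$ with $\delta=2^{-n}M$.
This gives a random piecewise $C^1$ loop $\Lambda_n$ of length at most $3M+2d$.
Then $Z^{(n+1)}=Z^{(n)}-2^{-n}\E[\Lambda_n]$ is divergence-free, with norm at most $4^{-n}M$.
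Hence $Z=\sum_n2^{-n}\E[\Lambda_n]$, and it suffices to run $\Lambda_n$ with probability $2^{-n}$. \qed

\subsection{Proof of Theorem~\ref{th:bounded}}

Clearly (iii) implies (ii).
For any ensemble, $\abs{\phi(f)_j}\le\norm{\partial_jf}_\infty\,\E\int\abs{\dot\Gamma_j}\dd t$.
So (ii) implies (i), and $\sum_jC_j\le\E\len(\Gamma)$.

Assume (i). The map $\partial_jf\mapsto\phi(f)_j$ is a well-defined linear form of norm $C_j$ on a subspace of $C^0(\X)$.
By the Hahn--Banach and Riesz--Markov theorems, $\phi(f)_j=\int\partial_jf\dd T_j$ with $\norm{T_j}=C_j$.
\texttt{Completeness} gives \eqref{eq:div} on $\F$, and thus on $C^1(\X)$ by density.
Proposition~\ref{prop:flow} gives (iii) and the upper bound on the length. \qed

\subsection{Proof of Theorem~\ref{th:relu}}

Call a hyperplane \emph{$j$-transversal} if it is not parallel to $\e_j$.
A ReLU network $f$ is affine on each closed cell of some finite arrangement of hyperplanes.
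Let $N_j(f)$ be the union of the $j$-transversal ones.
If $\y\notin N_j(f)$, every cell containing $\y$ contains a short segment centered at $\y$ in direction $\e_j$.
The affine pieces on these cells therefore have the same $j$-th slope.
Thus \emph{$\partial_jf$ exists and is locally constant outside $N_j(f)$.}

Clearly (iii) implies (ii). Assume (ii).
Then \texttt{QS} follows as in Th.~\ref{th:bounded}.
If $H=\{a=0\}$ is $j$-transversal, with $a$ affine, the network $\max(0,a)$ has no $j$-th partial derivative on $H$.
Its attribution is almost surely defined, so $\int\indic{\Gamma\in H}\abs{\dot\Gamma_j}\dd t=0$ almost surely.
For any network $f$, we have $\partial_jf(\y+\h)\to\partial_jf(\y)$ outside $N_j(f)$.
Since the mean length is finite, dominated convergence gives shift continuity.

It remains to show that (i) implies (iii).

\emph{Step 1: the measures.}
By \texttt{QS} and the Hahn--Banach theorem, $\phi(f)_j=\Psi_j(\partial_jf)$ for a linear form $\Psi_j$ of norm $C_j$ on $L^\infty(\X)$.
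Write $\Psi_j=\Psi_j^+-\Psi_j^-$ with $\Psi_j^\pm$ positive.
Let $T_j^\pm$ be the measures which represent their restrictions to $C^0(\X)$, and set $T_j=T_j^+-T_j^-$. Then $\norm{T_j}\le C_j$.

Every continuous piecewise affine function is a ReLU network~\citep{arora}.
The interpolants of $g\in C^1(\X)$ on the standard triangulations of finer and finer grids converge uniformly to $g$, and their gradients converge to $\nabla g$ in $L^\infty$.
Passing to the limit in \texttt{Completeness} gives \eqref{eq:div}.

\emph{Step 2: generic shifts.}
Let $u$ be a bounded Borel function, continuous outside a closed set $N$ with $T_j^\pm(N)=0$.
Take a continuous $\chi:\X\to[0,1]$, equal to $1$ near $N$, with $\int\chi\dd T_j^\pm\le\delta$.
Then $(1-\chi)u$ is continuous, while $\abs{\Psi_j^\pm(\chi u)}$ and $\abs{\int\chi u\dd T_j^\pm}$ are at most $\delta\sup\abs u$.
Letting $\delta\to0$ gives $\Psi_j(u)=\int u\dd T_j$.

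A finite measure charges only countably many translates of a given hyperplane.
So, for each network $f$ and all $\h$ outside a countable union of hyperplanes,
\begin{equation}\label{eq:generic}
\phi(f(\cdot+\h))_j=\int\partial_jf(\y+\h)\dd T_j(\y)\,.
\end{equation}

\emph{Step 3: $T_j$ vanishes on $j$-transversal hyperplanes.}
Let $H=\{a=0\}$, with $a$ affine and $\partial_ja=1$.
Let $b(\y)=\w^\top\y-c$ with $\w\notin\{0,\nabla a\}$.
For all but countably many $c$, the hyperplanes $\{b=0\}$ and $\{a=b\}$ are $\abs{T_j}$-null.
Take such a $c$ and set $f=\max(0,\min(a,b))$.
Outside these three hyperplanes, $\partial_jf$ is locally constant.
Near a point of $H$, we have $f=\max(0,a)$ if $b>0$ there, and $f=0$ if $b<0$ there.

Let $\h\to0$ in \eqref{eq:generic}, first with $\nabla a^\top\h>0$ and then with $\nabla a^\top\h<0$.
The two limits of the right-hand side differ by $T_j(H\cap\{\w^\top\y>c\})$.
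By shift continuity, this number is $0$.
Hence the image of $T_j|_H$ under $\y\mapsto\w^\top\y$ is zero.
The Fourier transform of $T_j|_H$ thus vanishes at all $\w\notin\{0,\nabla a\}$, and everywhere by continuity. So $T_j|_H=0$.

\emph{Step 4: conclusion.}
By Step 3, $N_j(f)$ is $\abs{T_j}$-null for every network $f$.
Letting $\h\to0$ in \eqref{eq:generic} gives $\phi(f)_j=\int\partial_jf\dd T_j$.
Let $\Gamma$ be the Lipschitz path built in the proof of Proposition~\ref{prop:flow}. It consists of staircases and of the curve $\xi$.
A step in direction $\e_j$ meets $N_j(f)$ in finitely many points.
Hence $N_j(f)$ is also $\abs{Z_j}$-null, and \eqref{eq:occupation} shows that $A^\Gamma(f)_j$ is almost surely defined.
Its mean is $\int\partial_jf\dd T_j=\phi(f)_j$. \qed

\subsection{Proof of Theorem~\ref{th:unbounded}}

\textbf{Sufficiency when $\F\ne C^1(\X)$.}
We first find finite linear combinations of point evaluations $\ell_{n,j}$ such that
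\begin{equation}\label{eq:approx}
\forall f\in\F,\qquad\sum_n\abs{\ell_{n,j}(f)-\phi(f)_j}<\infty\,.
\end{equation}
In case (iii), let $\ell_{n,j}(f)$ be the $j$-th attribution of the tensor Lagrange interpolant of $f$ of degree $n$. It equals $\phi(f)_j$ for large $n$.
In case (i) with $r\ge2$, Condition~\eqref{eq:eps} and Lemma~\ref{lem:ehrling} give finite sets $G_n$ with
\[
\abs{\phi(f)_j}\le2^{-n}\norm f_{C^r}+K_n\sum_{\y\in G_n}\abs{f(\y)}\,.
\]
In case (ii), the lemma gives the same bound with $r+1$ in place of $r$.
Splitting then yields \eqref{eq:approx}.

Let $\phi^{(n)}$ be given by \eqref{eq:rect} with the forms $\ell_{n,j}$.
It is axiomatic and \texttt{FSC}, hence a bounded ensemble of staircases by Th.~\ref{th:fsc}.
By Lemma~\ref{lem:rect} and \eqref{eq:approx}, Lemma~\ref{lem:series} applies.

\textbf{Sufficiency when $\F=C^1(\X)$.}
Here the constants in $O(\cdot)$ depend only on $d$.
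By \eqref{eq:eps}, splitting and the Riesz--Markov theorem,
\[
\phi(f)_j=\int\partial_jf\dd T_j+R_j(f)\,,\qquad\abs{R_j(f)}\le\varepsilon\norm f_{C^1}\,.
\]
Each $R_j$ vanishes on constants, so $\abs{\sum_jR_j(f)}\le O(\varepsilon)\max_j\norm{\partial_jf}_\infty$.
By the Hahn--Banach and Riesz--Markov theorems, $\sum_jR_j(f)=\sum_j\int\partial_jf\dd T'_j$ with $\norm{T'}=O(\varepsilon)$.
Then $T+T'$ satisfies \eqref{eq:div}.
By Proposition~\ref{prop:flow}, it defines a bounded ensemble of piecewise $C^1$ paths, which differs from $\phi$ by $O(\varepsilon)\norm f_{C^1}$.
Take $\varepsilon=2^{-n}$ and apply Lemma~\ref{lem:series}.

\textbf{Necessity.}
Let $\Gamma$ represent $\phi$, fix $j$, and define $U:\F\to L^1$ by $Uf=A^\Gamma(f)_j$.
Convergence in $C^1$ implies convergence of $Uf$ for every path, so $U$ has a closed graph.
By the closed graph theorem for Fr\'echet spaces, $U$ is continuous, and so is $\ell=\phi(\cdot)_j$.
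This settles case (ii).

In case (i), $J$ embeds $C^r(\X)$ isometrically in a space of continuous vector-valued functions.
The Hahn--Banach and Riesz--Markov theorems give a finite measure $\rho$ with
\[
\forall f\in C^r(\X),\qquad\abs{\ell(f)}\le\int\norm{Jf}_2\dd\rho\,.
\]
Suppose that \eqref{eq:eps} fails for this $j$.
Then there are $\varepsilon>0$ and models $f_n$ with $\norm{f_n}_{C^r}\le1$, $\norm{\partial_jf_n}_\infty\to0$ and $\abs{\ell(f_n)}\ge\varepsilon$.
Replacing $f_n$ by $\Delta_jf_n/2$ and $\varepsilon$ by $\varepsilon/2$, we may also assume $\norm{f_n}_\infty\to0$.
By Lemma~\ref{lem:ehrling}, $\norm{f_n}_{C^{r-1}}\to0$.
For a fixed smooth $\chi:\X\to[0,1]$, the Leibniz rule now gives
\begin{equation}\label{eq:cutoff}
J(\chi f_n)-\chi Jf_n\to0\ \text{ uniformly}\,,\qquad U(\chi f_n)\to0\ \text{ for every path}\,.
\end{equation}

Fix an integer $N$ and set $R=(4N\rho(\X)/\varepsilon)^{1/2}$.
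We construct $F_0=0,F_1,\dots,F_N$ such that
\[
\text{(a) }\ \E\abs{UF_m}\ge\frac{m\varepsilon}3\,,\qquad
\text{(b) }\int\norm{JF_m}_2^2\dd\rho\le2m\rho(\X)\,,\qquad
\text{(c) }\ \norm{F_m}_{C^r}<R+2\,.
\]
Given $F_m$, choose $\chi$ equal to $1$ on $\{\norm{JF_m}_2\le R\}$ and to $0$ on $\{\norm{JF_m}_2\ge R+1/2\}$.
We take $F_{m+1}=F_m\pm\chi f_n$ with $n$ large, and check the three properties.

By (b) and Markov's inequality, $\int(1-\chi)\dd\rho\le\varepsilon/2$. With \eqref{eq:cutoff}, this gives
\[
\E\abs{U(\chi f_n)}\ge\abs{\ell(f_n)}-\abs{\ell((1-\chi)f_n)}\ge\varepsilon/2-o(1)\,.
\]
For real $a$ and $b$, we have $\abs{a\pm b}\ge\abs a+\abs b-2\min(\abs a,\abs b)$.
Moreover, $\E\min(\abs{UF_m},\abs{U(\chi f_n)})\to0$ by dominated convergence.
So (a) holds for both signs and large $n$.

By \eqref{eq:cutoff}, $\norm{JF_{m+1}}_2\le R+3/2+o(1)$ where $\chi\ne0$, and $\norm{JF_{m+1}}_2\le\norm{F_m}_{C^r}+o(1)$ elsewhere.
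So (c) holds for both signs and large $n$.

Finally, $\int\norm{J(\chi f_n)}_2^2\dd\rho\le2\rho(\X)$ for large $n$.
By the parallelogram identity, one of the two signs gives (b).

At $m=N$, we obtain $N\varepsilon/3\le\norm U(R+2)$.
Since $R$ grows like $\sqrt N$, this is false for large $N$. \qed

\subsection{Proof of Corollary~\ref{cor:grad}}

The correction term is linear, has coordinates summing to $0$, and vanishes if $f$ ignores feature $1$ or feature $2$.
So $\phi^{\mathrm{gr}}$ is axiomatic. It is also continuous for $\norm\cdot_{C^1}$.
We have $\phi^{\mathrm{gr}}(f)_j=\phi^{\mathrm{gr}}(\Delta_jf)_j$, with $\norm{\Delta_jf}_{C^2}\le2\norm f_{C^2}$ and $\norm{\Delta_jf}_\infty\le\norm{\partial_jf}_\infty$.
Applying Lemma~\ref{lem:ehrling} to $\Delta_jf$ gives \eqref{eq:eps} with $r=2$.
By Th.~\ref{th:unbounded}, $\phi^{\mathrm{gr}}$ is an ensemble on $C^2(\X)$.

Now let $f_n(\y)=(\y_1-\x'_1)\sin(n(\y_2-\x_2))/n$.
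These models are bounded in $C^1$ and satisfy $\norm{\partial_1f_n}_\infty\le1/n$, whereas $\phi^{\mathrm{gr}}(f_n)_1\to\x_1-\x'_1\ne0$.
Hence both \texttt{QS} and \eqref{eq:eps} with $r=1$ fail on $C^1(\X)$.
By continuity, \texttt{QS} also fails on every dense subspace.
Theorems~\ref{th:unbounded} and~\ref{th:bounded} give the two negative claims. \qed

\end{document}
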